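# Unanimous Team Q-learning: Optimal factored policies at the value iteration rate from any initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how a team can compute an optimal joint policy when each agent keeps values only for its own actions. The main theorem on Logical Team Q-learning (Cassano and Sayed, 2021) asserts that a randomized operator achieves this from any initial tables. We show that the assertion can fail when the optimal policy is not unique. When it is unique, the operator can need time exponential in the effective horizon. We then introduce *Unanimous Team Q-learning (UTQL)*, which processes one joint action at a time and uses one bit per agent per update. For every finite problem, initialization and update order, its policy is $O(m\gamma^m)$-optimal after $m$ passes over the state-action pairs, with no dependence on the optimality gap or the team size. With a vanishing switching margin, the team settles on one optimal policy and the tables converge to its factored optimal values. The guarantee extends to sampled backups.

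## 1 INTRODUCTION

Q-learning (Watkins and Dayan, 1992) rests on a very robust dynamic programming procedure. Its table can start anywhere, its entries can be updated in any order, and each pass over them multiplies the error by at most the discount factor $\gamma$. These properties permit warm starts, recovery from bad estimates and off-policy learning. In cooperative multi-agent reinforcement learning (MARL), however, a table over joint actions is exponentially large in the number of agents. It is natural to ask whether the same robustness is available with *factored* tables, each indexed by the actions of one agent.

We consider the scenario in which all agents observe the state and share a reward. We look for a factored method that: i) converges from arbitrary tables, which may differ across agents; ii) handles one joint action at a time, in any order; iii) coordinates the agents when several policies are optimal; iv) has the geometric rate of value iteration; and v) tolerates inexact backups.

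Our main result, theorem 1, shows that UTQL has all five properties. It reaches the conclusion of Theorem 1 of Cassano and Sayed (2021) with certainty instead of high probability, and in a number of passes that is nearly linear in the horizon instead of exponential. To obtain this we change their operator. Proposition 1 shows that a change is necessary.

### 1.1 Relation to Prior Work

Lauer and Riedmiller (2000) introduced *Distributed Q-learning*, in which entries only increase and an agent changes its stored action only after a strict improvement. It handles multiple optima in deterministic environments, but it cannot remove an overestimate. *Hysteretic Q-learning* (Matignon et al., 2007) allows slow decreases as a heuristic remedy.

The closest work is *Logical Team Q-learning (LTQL)* (Cassano and Sayed, 2021). There an agent learns from a transition if its teammates were greedy or if the outcome exceeded its estimate. We take from it these two tests, the factored functions to be learned, and the information pattern, in which each teammate reports one bit. Its convergence proof waits for a long unbroken run of optimistic updates.

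Jiang and Lu (2023) later introduced *Best Possible Q-learning*, which uses no communication. Its basic operator converges at rate $\gamma$, but every update maximizes over all actions of the teammates. Its simplified operator avoids this maximization, but only raises entries and is analyzed from a pessimistic start, without a rate. The optimality proofs assume a unique optimal policy, and ties are left to a separate device.

The difficulty of combining i), ii) and iv) without a full table already appears for one agent. Williams and Baird (1993) showed that asynchronous policy iteration can cycle. Bertsekas and Yu (2010) restored convergence from any start by limiting how far evaluation steps can move a value, but their improvement steps optimize over all actions. Zeng et al. (2020) and Tian et al. (2022) maximize incrementally by storing a best-so-far action. The latter prove a rate under a monotone initialization, and almost sure convergence without a rate under arbitrary initialization and random sampling. We borrow the stored action from this line of work and from Lauer and Riedmiller, and the delayed target from Mnih et al. (2015). Our proof also uses the standard device of shifting a value estimate by a constant to obtain a lower bound on a policy's value (Bertsekas and Tsitsiklis, 1996).

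Other methods prescribe how the agents explore (Yongacoglu et al., 2022; Xu et al., 2026; Kiremitci et al., 2026), and so do not address ii). Kiremitci et al. also use unanimous one-bit signals, which they apply to whole policies sampled in phases. To our knowledge, no earlier factored method has been shown to have properties i)–iv) together.

## 2 PROBLEM FORMULATION

There are $K$ agents, a finite state set $\mathcal S$ and finite action sets $\mathcal A^k$. A joint action is written $\bar a=(a^k,a^{-k})\in\bar{\mathcal A}$. The mean reward is $r(s,\bar a)$, the transition kernel is $\mathcal P$, and $\gamma\in(0,1)$. The horizon is $H=1/(1-\gamma)$, so that $1+\gamma H=H$. All norms are supremum norms. The *backup* of $v:\mathcal S\to\mathbb R$ at a pair $(s,\bar a)$ is

$$Q_v(s,\bar a)=r(s,\bar a)+\gamma\sum_{s'}\mathcal P(s'|s,\bar a)\,v(s').$$

A deterministic policy $\pi=(\pi^1,\dots,\pi^K)$ has value $v^\pi$. The optimal value is $v^\dagger$, and $q^\dagger=Q_{v^\dagger}$. A policy is optimal exactly when $q^\dagger(s,\pi(s))=v^\dagger(s)$ for all $s$. Each optimal $\pi$ defines an *optimal factored set*

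$$q^{k,\star}(s,a^k)=q^\dagger\big(s,a^k,\pi^{-k}(s)\big),\qquad k=1,\dots,K.\tag{1}$$

The *gap* $\Delta$ is the smallest positive value of $v^\dagger(s)-q^\dagger(s,\bar a)$, or $\infty$ if there is none. We let $D$ be the length of an interval that contains all the numbers $Hr(s,\bar a)$ and all initial table entries. This interval contains the values of every $v^\pi$ and of $q^\dagger$, and exact backups preserve it. The agents need not know $\Delta$ or $D$.

## 3 DYNAMIC PROGRAMMING

We first determine what the operator of LTQL achieves. Write $\hat v^k(s)=\max_a q^k(s,a)$, and let $\hat a^{-k}(s)$ be the greedy actions of the teammates of agent $k$. Define

$$\mathcal B_Eq^k(s,a^k)=Q_{\hat v^k}\big(s,a^k,\hat a^{-k}(s)\big),$$

$$\mathcal B_Iq^k(s,a^k)=\max\Big\{q^k(s,a^k),\ \max_{a^{-k}}Q_{\hat v^k}(s,a^k,a^{-k})\Big\}.$$

Each application of $\mathcal B_p$ tosses one independent coin. It applies $\mathcal B_E$ to all tables with probability $p$, and $\mathcal B_I$ otherwise. Theorem 1 of Cassano and Sayed (2021) states that, for any initial tables, $\mathcal B_E\mathcal B_p^Nq$ comes within $\delta$ of an optimal factored set with high probability. For $p>1/2$ the stated probability is $1-O(\theta^N)$, where $\theta<1$ depends on $\delta$, $p$, the problem and the initial tables.

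**Proposition 1 (Failure and slowness of $\mathcal B_p$).** *Fix $\gamma,p\in(0,1)$ and let $\kappa=\log(1-p)/\log\gamma$. Let $F_N$ be the event that $\mathcal B_E\mathcal B_p^Nq$ is at distance at least $H$ from every optimal factored set, and that its greedy joint action minimizes $q^\dagger$ at some state. There are problems with three agents, two states and two actions per agent, and initial tables with $D=3H$, as follows.*

*(a) In a problem with two optimal policies, $F_N$ holds for every $N$ and every outcome of the coins.*

*(b) For any $\nu\in(0,1]$ and $\Delta\in(0,\nu/2]$, there is a problem with a unique optimal policy and gap $\Delta$ in which*

$$\mathbb P(F_N)\ge 1-N(\Delta/\nu)^{\kappa/(1+\nu)}.$$

*Proof.* See Appendix A.1. ∎

All greedy actions along the failing runs are unique, so no tie-breaking convention avoids part (a). The theorem therefore needs an additional hypothesis. Under uniqueness, its proof can be reorganized to give the following bound.

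**Proposition 2.** *Suppose the optimal policy is unique, $\Delta<\infty$ and $0<\delta<D$. Let $L=\lceil\log_\gamma(\Delta/(3D))\rceil$ and $L_\delta=\lceil\log_\gamma(\delta/D)\rceil$. Let $N_\delta$ be the first index from which $\mathcal B_E\mathcal B_p^Nq$ stays within $\delta$ of the optimal factored set. For every $p\in(0,1)$,*

$$\mathbb E N_\delta\le p^{-1}\big((1-p)^{-L}+L+L_\delta\big).$$

*Proof.* See Appendix A.2. ∎

We have $(1-p)^{-L}\le(3D/\Delta)^\kappa/(1-p)$. Hence, for fixed $\gamma$, $p$, $\delta<H$ and $D=3H$, the worst-case expected time of $\mathcal B_p$ is $\Delta^{-\kappa+o(1)}$ as $\Delta\to0$. Since $\kappa\ge(H-1)\log\frac1{1-p}$, for fixed $p$ it is exponential in $H$ even when $\Delta=1/2$. Tuning $p$ to about $1/L$ makes the upper bound quadratic in $H$ up to logarithms, but does not help with part (a).

In these examples the individually greedy actions combine into a joint action that no agent intended. The following operator rules this out.

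**Definition 1.** Agent $k$ stores a table $q^k$, a policy $\pi^k:\mathcal S\to\mathcal A^k$ and a target $v^k:\mathcal S\to\mathbb R$. The team keeps a set $M$ of marked states and a counter $n$. Initially $q^k$ and $\pi^k$ are arbitrary, $v^k(s)=q^k(s,\pi^k(s))$, $M=\emptyset$ and $n=0$. Given margins $\tau_n^k\ge0$, the *unanimous operator* $\mathcal U_{s,\bar a}$ performs four steps.

1. Each agent obtains an estimate $y^k$ of $Q_{v^k}(s,\bar a)$. It votes yes if and only if
$$a^k=\pi^k(s)\qquad\text{or}\qquad y^k>v^k(s)+\tau^k_n.\tag{2}$$
2. Each agent whose teammates all voted yes sets $q^k(s,a^k)\leftarrow y^k$.
3. If all $K$ votes are yes, the pair is *accepted*. Each agent then sets $\pi^k(s)\leftarrow a^k$ and $v^k(s)\leftarrow\max\{v^k(s),y^k\}$, and $s$ is added to $M$.
4. If $M=\mathcal S$, the team *refreshes*. Each agent sets $v^k(s')\leftarrow q^k(s',\pi^k(s'))$ for all $s'$, the set $M$ is emptied, and $n$ increases by one.

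Every agent can track $M$ and $n$ from the states and votes, so its memory is $O(|\mathcal S||\mathcal A^k|)$. The vote ensures that the team moves only to a joint action that it has just evaluated, and that all agents move together. The refresh treats good and bad news differently. A target rises at once, but it falls only after every state has been reevaluated. A loss therefore passes through at most one backup between refreshes, and is discounted each time.

A *schedule* is any sequence of pairs to which $\mathcal U$ is applied. It may be chosen adaptively. We cut it into consecutive *epochs*, each ending as soon as it contains every pair. *Round $n$* is the period during which the counter equals $n$. The agents do not know when epochs end.

Two facts follow from the definition.

**(F1)** The number $q^k(s,\pi^k(s))$ changes only when a pair at $s$ is accepted, and it then becomes $y^k$. Indeed, if step 2 writes to the entry $a^k=\pi^k(s)$, all $K$ votes are yes.

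**(F2)** Every epoch contains a refresh, so $n\ge m$ after $m$ epochs. Indeed, if no pair at $s$ were accepted during an epoch, then $\pi(s)$ would stay fixed, and $(s,\pi(s))$ would be accepted when it appeared. So every state is added to $M$ during every epoch.

We allow errors of the following size.

**Assumption 1.** There are nonnegative, nonincreasing sequences $(\lambda_n)$ and $(\tau_n)$ such that, in round $n$ and for all $k$,

$$|y^k-Q_{v^k}(s,\bar a)|\le\lambda_{n+1}-\gamma\lambda_n,\qquad 3\lambda_n\le\tau^k_n\le\tau_n.$$

Exact backups correspond to $\lambda_n=0$, in which case zero margins are allowed.

The analysis compares all agents with one *reference process* $(v,w)$, a pair of functions on $\mathcal S$ that start out equal. When $(s,\bar a)$ is processed, let $y=Q_v(s,\bar a)$. If the agents accept the pair, set $w(s)\leftarrow y$ and $v(s)\leftarrow\max\{v(s),y\}$. When they refresh, set $v\leftarrow w$. The reference process has no vote.

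**Lemma 1.** *Start the reference process at the beginning of round $n_0$, from a function within $C\gamma^{n_0}$ of every target. Let $\sigma_n=C\gamma^n+\lambda_n$. Under Assumption 1, throughout every round $n\ge n_0$,*

$$\|v^k-v\|\le\sigma_n,\qquad|y^k-y|\le\sigma_{n+1}\le\sigma_n.$$

*Proof.* See Appendix A.3. ∎

**Lemma 2.** *Start the reference process in round $0$ from the true value of the initial joint policy. In round $n$, define $\underline v=v-2HD\gamma^n$ and $c_n=4D\gamma^n+\frac53\tau_n$. Under Assumption 1:*

*(i) $\underline v$ never decreases, even at a refresh;*

*(ii) $\underline v\le v^\pi$ and $v\le v^\dagger$ at all times, where $\pi$ is the current policy;*

*(iii) applying $\mathcal U_{s,\bar a}$ in round $n$ gives $\underline v_{\rm new}(s)\ge Q_{\underline v_{\rm old}}(s,\bar a)-c_n$, whether or not the pair is accepted.*

*Proof.* See Appendix A.4. ∎

Lemma 1 says that agents who accept the same pairs forget their initial disagreement. Lemma 2 provides a monotone lower bound on the value of their policy, although their own estimates move in both directions. Together they give the main result.

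**Theorem 1.** *Consider any problem, any initial tables and policies, and any schedule. Suppose Assumption 1 holds, and for $m\ge1$ let*

$$\epsilon_m=4(H+m)D\gamma^{m-1}+2\sum_{j=0}^{m-1}\gamma^{m-1-j}\tau_j.\tag{3}$$

*(a) At all times after $m$ epochs, $v^\pi\ge v^\dagger-\epsilon_m$ and $\|v^k-v^\dagger\|\le\epsilon_m$ for every $k$.*

*(b) If also $\epsilon_m<\Delta$, then $\pi$ is optimal at all these times, and its optimal factored set satisfies*

$$\big|Q_{v^k}(s,a^k,\pi^{-k}(s))-q^{k,\star}(s,a^k)\big|\le\gamma\epsilon_m\qquad\text{for all }k,s,a^k.$$

*(c) Suppose there are infinitely many epochs, $\tau_n\to0$, and $\gamma^{-n}\tau^k_n\to\infty$ for every $k$. Then $\pi$ changes finitely many times and its final value is optimal. For the factored set of this final policy and some $C$ depending on the run, $\|q^k-q^{k,\star}\|\le C\gamma^m+\lambda_m$ after $m$ epochs, for all $k$ and all large $m$.*

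*Proof.* (a) Use the reference process of lemma 2. Lemma 1 applies to it with $n_0=0$ and $C=D$. Let $\ell_m=\max_s(v^\dagger(s)-\underline v(s))$ at the end of epoch $m$, so that $\ell_0\le(1+2H)D$.

During epoch $m+1$ we have $n\ge m$ by (F2), and $\underline v\ge v^\dagger-\ell_m$ by lemma 2(i). For each $s$, the epoch contains a pair with $q^\dagger(s,\bar a)=v^\dagger(s)$. By lemma 2(iii), just after this pair,

$$\underline v(s)\ge v^\dagger(s)-\gamma\ell_m-c_m.$$

This inequality persists by lemma 2(i). Thus $\ell_{m+1}\le\gamma\ell_m+c_m$, and

$$\ell_m\le(1+2H)D\gamma^m+4mD\gamma^{m-1}+\tfrac53\sum_{j=0}^{m-1}\gamma^{m-1-j}\tau_j.$$

Since $\lambda_m\le\tau_{m-1}/3$, we get $\ell_m+\lambda_m\le\epsilon_m$. After $m$ epochs, lemma 2 gives $v^\pi\ge\underline v\ge v^\dagger-\epsilon_m$. Lemma 1 gives

$$v^\dagger-\ell_m-\lambda_m\le\underline v-\lambda_n\le v-\sigma_n\le v^k\le v+\sigma_n\le v^\dagger+D\gamma^m+\lambda_m,$$

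and hence $\|v^k-v^\dagger\|\le\epsilon_m$.

(b) We have $q^\dagger(s,\pi(s))\ge v^\pi(s)>v^\dagger(s)-\Delta$ for every $s$, so $\pi$ is optimal. The bound follows from (1) and $\|Q_{v^k}-q^\dagger\|\le\gamma\|v^k-v^\dagger\|$.

(c) Since $\tau_n\to0$, we have $\epsilon_m\to0$. By (b) and (F2), there is a round $n_0$ from whose beginning $\pi$ is always optimal. An accepted action becomes $\pi(s)$, so every pair accepted from then on satisfies $q^\dagger(s,\bar a)=v^\dagger(s)$.

Start a second reference process from $v^\dagger$ in round $n_0$. By the previous sentence it stays equal to $v^\dagger$. Lemma 1, with a suitable $C$, gives in every round $n\ge n_0$

$$\|v^k-v^\dagger\|\le\sigma_n,\qquad|y^k-q^\dagger(s,\bar a)|\le\sigma_{n+1}.\tag{4}$$

For every pair processed in such a round,

$$y^k-v^k(s)\le2\sigma_n\le2C\gamma^n+\tfrac23\tau^k_n.$$

The right side is at most $\tau^k_n$ for large $n$. From then on agent $k$ votes yes exactly when $a^k=\pi^k(s)$, so $\pi$ is constant.

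Step 2 now writes to $q^k(s,a^k)$ exactly at the pair $(s,a^k,\pi^{-k}(s))$, which occurs in every epoch. After $m$ epochs, with $m$ large, the last such write took place in a round $n\ge m-1$. By (4), its error is at most $\sigma_m$. ∎

Part (b) is the conclusion of the theorem of Cassano and Sayed. The backup in it plays the role of their final application of $\mathcal B_E$, with the stored policies in place of the greedy ones. Part (c) removes the need for that final step. Three choices of margins are useful.

- **Exact backups and zero margins.** Put $x=(m-1)/H$. Then $H+m\le2He^{x/2}$ and $\gamma^{m-1}\le e^{-x}$, so $\epsilon_m\le8HDe^{-x/2}$. For $\delta\le D$ we obtain $\epsilon_m\le\delta$ once
$$m\ge1+2H\log(8HD/\delta).\tag{5}$$
- **Exact backups and margins $\tau(H+n)\gamma^n$, for any $\tau>0$.** This sequence is nonincreasing. We get $\epsilon_m\le(4D+2\tau m)(H+m)\gamma^{m-1}$, and part (c) applies.
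- **Errors bounded by $\eta$.** Taking $\lambda_n=H\eta$ and margins $3H\eta$ gives $\limsup_m\epsilon_m\le6H^2\eta$.

One sweep over the pairs uses as many backups as one application of $\mathcal B_I$, so (5) can be compared directly with proposition 1. The base $\gamma$ in (3) cannot be lowered for this operator. With one state and one action, each epoch multiplies the error of the target by exactly $\gamma$, as in value iteration.

## 4 REINFORCEMENT LEARNING

Replacing the backup by a sample average gives UTQL. An agent uses only the states, its own action, the rewards and the votes.

> **Algorithm 1: Unanimous Team Q-learning**
>
> **Initialize** $q^k$, $\pi^k$, $v^k$, $M$ and $n$ as in Definition 1.
>
> **For** $t=1,2,\dots$:
> 1. Take the next pair $(s,\bar a)$ and $B_t$ fresh independent transitions $(r_i,s_i')$ from it.
> 2. Each agent computes $y^k=B_t^{-1}\sum_i\big(r_i+\gamma v^k(s'_i)\big)$ and announces its vote (2).
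> 3. Each agent performs steps 2–4 of Definition 1.

In a deterministic environment, $B_t=1$ gives exact backups. Theorem 1 then applies to any stream of off-policy transitions. For independent sampling, as from a fixed replay buffer, it takes the following form.

**Corollary 1.** *Suppose backups are exact and pairs are drawn independently, each pair having probability at least $\mu>0$. Let $b=\lceil\mu^{-1}\log(2|\mathcal S||\bar{\mathcal A}|)\rceil$. After $N\ge4mb$ updates, the conclusions of theorem 1(a,b) hold with probability at least $1-e^{-\lfloor N/b\rfloor/8}$.*

*Proof.* By a union bound, a block of $b$ draws contains every pair with probability at least $1/2$. By Hoeffding's inequality, at least a quarter of the first $\lfloor N/b\rfloor$ blocks do so, with the stated probability. At least $m$ epochs have then ended. ∎

The failure probability again has the form $O(\theta^N)$, but $\theta$ now depends only on the sampling distribution. In stochastic environments we let the batches grow.

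**Corollary 2.** *Suppose realized rewards lie in $[0,1]$, initial entries lie in $[0,H]$, and there are infinitely many epochs almost surely. Fix $\alpha\in(0,1)$ and let $\rho=(1+\gamma)/2$. In round $n$, use*

$$\tau^k_n=3\rho^n,\qquad B_t=\big\lceil2H^4\rho^{-2n}\log(4Kt^2/\alpha)\big\rceil.$$

*With probability at least $1-\alpha$, theorem 1(a,b) holds for all $m$, with $\epsilon_m\le4H(H+m)\gamma^{m-1}+12H\rho^m$. Almost surely, the policy is eventually constant and optimal, and the tables converge to its optimal factored set.*

*Proof.* Take $\lambda_n=\rho^n$, so that Assumption 1 allows an error of $\rho^n/(2H)$. All terms of the averages lie in $[0,H]$. Conditionally on the past, Hoeffding's inequality shows that some agent exceeds the allowed error at step $t$ with probability at most $\alpha/(2t^2)$. These probabilities sum to less than $\alpha$. Also $\sum_{j<m}\gamma^{m-1-j}\rho^j\le2H\rho^m$, which proves the first claim.

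By the Borel–Cantelli lemma, the allowed error is almost surely exceeded only finitely often. At the next refresh, the memory has the form required by Definition 1, apart from a shift of the counter. Theorem 1 is deterministic, so part (c) applies from that moment with the shifted sequences. ∎

With exact backups, even the common start of $M$ and $n$ can be dropped. Let each agent begin with its own arbitrary target, marked set and nonnegative counter, and let the interval defining $D$ contain the targets too. Each agent sends a second bit saying whether its marked set is full, and the team refreshes when all sets are full.

The argument for (F2) gives a refresh within the first epoch. After it, the marked sets agree and the targets have the required form. If each agent evaluates the margin $\tau(H+n)\gamma^n$ at its own counter, Assumption 1 and the margin conditions of part (c) hold from this refresh on. Theorem 1 therefore holds from **any** memory contents, at the cost of one extra epoch.

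## 5 EXAMPLES

The examples in this section are analytical.

### 5.1 Matrix Games

Two matrix games show that the guarantee just stated is out of reach for deterministic agents that do not communicate.

**Proposition 3.** *Let each of two agents update a private memory deterministically from the states, its own actions and the rewards, and read its policy from that memory. No such pair of rules makes the joint policy eventually constant and optimal for every deterministic problem, every initial memory and every schedule with infinitely many epochs.*

*Proof.* Use one state and actions $\{0,1\}$. The first game pays $1$ for equal actions and $0$ otherwise, and its schedule repeats $00,01,11,10$. The second pays $1$ for different actions and $0$ otherwise, and its schedule repeats $01,00,10,11$.

Agent 1 sees the same sequence in both games. Agent 2 sees the action-reward cycle $(0,1),(1,0),(1,1),(0,0)$ in the first game, and this cycle advanced by two steps in the second. Start the second game with the same memory for agent 1, and with the memory that agent 2 holds after two steps of the first game. If the policies settle in the first game, they settle on the same joint action in the second. No joint action is optimal in both. ∎

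### 5.2 Two-State Environment

Take the problem of proposition 1(b) with $\gamma=0.99$, $p\ge1/2$, $\nu=1$ and $\Delta=1/4$. Then $\kappa>68.9$. For every $N\le10^{18}$, the output of $\mathcal B_E\mathcal B_p^N$ selects a worst joint action with probability at least $0.998$. In the problem of proposition 1(a), it does so for every $N$.

Now run $\mathcal U$ from the same tables, with exact backups and zero margins. By (5) with $D=300$ and $\delta=0.1$, the policy is optimal in both problems after $3000$ sweeps over the $16$ pairs, in any order.

## 6 CONCLUDING REMARKS

A unanimous vote and a delayed decrease of the targets give factored tables the robustness of asynchronous value iteration. The resulting guarantee covers multiple optima, arbitrary initial tables and arbitrary update orders. The operator of LTQL can fail with multiple optima, and can be exponentially slow without them.

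Some limits remain. The results are tabular and assume that the state is observed. An epoch visits every joint action, which is unavoidable when a single unknown joint action is rewarded. The batch sizes of corollary 2 are not claimed to be sample optimal. Finally, proposition 1 uses three agents, and we have not determined the worst-case time of $\mathcal B_p$ for two.

## Appendix

### A.1 Proof of proposition 1

**The problem.** Fix $\nu\in(0,1]$ and $g\in[0,\nu/2]$, and let $\beta=\gamma^\nu$. Since $\gamma\le\gamma^\nu\le1-\nu(1-\gamma)$, we have $\nu\le(1-\beta)H\le1$. The states are $x$ and $z$, and each agent has actions $\{0,1\}$.

| State | Joint action | Reward | Next state |
|---|---|---|---|
| $x$ | $000$ | $1$ | $x$ |
| $x$ | $111$ | $1+\gamma(1-\beta)H-g$ | $x$ with probability $\beta$, otherwise $z$ |
| $x$ | $011$, $100$ | $-1$ | $z$ |
| $x$ | the other four | $0$ | $z$ |
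| $z$ | $000$ | $0$ | $z$ |
| $z$ | any other | $-1$ | $z$ |

All rewards lie in $[-1,2]$, and the reward of $111$ at $x$ is at least $1/2$. The Bellman equation gives $v^\dagger(x)=H$, $v^\dagger(z)=0$ and $q^\dagger(x,111)=H-g$. For $g=0$ there are two optimal policies. For $g>0$ there is one, and the gap is $g$.

Listing action $0$ first, the initial tables are

$$q^1(x,\cdot)=(H-\tfrac14,\,0),\qquad q^1(z,\cdot)=(-\tfrac12,\,-1),$$

$$q^k(x,\cdot)=(-1,\,0),\qquad q^k(z,\cdot)=(0,\,-1),\qquad k=2,3.$$

The interval $[-H,2H]$ shows that we may take $D=3H$.

**The backups.** Put $e^k=H-\hat v^k(x)$ and $f^k=-\hat v^k(z)$. At $z$, both operators keep $0$ as every agent's unique greedy action and multiply $f^k$ by $\gamma$. Hence $0<f^1\le1/2$ and $f^2=f^3=0$ at all times. At $x$, agent $k$'s backups of $000$ and $111$ are, respectively,

$$H-\gamma e^k\qquad\text{and}\qquad H-g-\gamma\beta e^k-\gamma(1-\beta)f^k.\tag{6}$$

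Its other six backups at $x$ are at most $0$.

**The invariant.** Let $h=g/(1-\gamma\beta)$. Let $R$ be the largest integer with $\nu(\gamma\beta)^R\ge g$, with $R=\infty$ if $g=0$. Let $j$ count the applications of $\mathcal B_I$ since the last $\mathcal B_E$, or since the start. We claim that, as long as $j$ has never exceeded $R$:

- (I1) the greedy actions at $x$ are unique and form $011$ or $100$;
- (I2) $0<e^1<H$ and $e^1-f^1<h$;
- (I3) $(\gamma\beta)^jH\le e^k\le H$ for $k=2,3$.

These hold initially. Under (I2), both of agent 1's backups in (6) lie in $(0,H)$. For $111$, positivity holds because the reward is at least $1/2$, $\hat v^1(x)>0$ and $f^1\le1/2$. If either backup becomes the new $\hat v^1(x)$, then the new $e^1-f^1$ equals $\gamma(e^1-f^1)$ or $g+\gamma\beta(e^1-f^1)$. Both are less than $h$, so (I2) is preserved.

*Applying $\mathcal B_E$.* Agent 1 faces $11$ or $00$. Its unique best reply completes $111$ or $000$, respectively, so (I2) is preserved. Each of agents 2 and 3 gets $-1$ by keeping its greedy action and $0$ by changing it. Thus all three greedy actions flip, which exchanges $011$ and $100$. Moreover $e^2=e^3=H$. So (I1) and (I3) hold.

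*Applying $\mathcal B_I$ when $j<R$.* For agent 1,

$$\gamma(1-\beta)(e^1-f^1)<\gamma(1-\beta)h\le g.$$

By (6), its backup of $000$ strictly exceeds that of $111$. It also exceeds the old entries, because $e^1>0$, and the other six backups. The unique greedy action is therefore $0$, and (I2) is preserved. For $k=2,3$,

$$\gamma(1-\beta)e^k\ge\gamma\nu(\gamma\beta)^j>\nu(\gamma\beta)^{j+1}\ge g.$$

Hence $g+\gamma\beta e^k<\gamma e^k<e^k\le H$. The backup of $111$ thus strictly exceeds all other backups and the old entries. The unique greedy action is $1$, and the new $e^k$ is $g+\gamma\beta e^k$. So (I1) and (I3) hold, which proves the claim.

**Conclusion.** Suppose the first $N$ operators contain no run of $R+1$ applications of $\mathcal B_I$. After the final $\mathcal B_E$ we have $\max_aq^2(x,a)=0$, whereas $\max_aq^{2,\star}(x,a)=H$ in every optimal factored set. The greedy joint action at $x$ has $q^\dagger=-1$, which is the minimum. So $F_N$ holds.

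Taking $g=0$ proves (a). For $g=\Delta$, we have $\gamma^{(1+\nu)(R+1)}<\Delta/\nu$. The probability of a run of length $R+1$ is therefore at most

$$N(1-p)^{R+1}=N\gamma^{\kappa(R+1)}\le N(\Delta/\nu)^{\kappa/(1+\nu)},$$

which proves (b). ∎

### A.2 Proof of proposition 2

Let $\pi$ be the optimal policy, and define

$$u=\max_{k,s,a^k}\Big(q^k(s,a^k)-\max_{a^{-k}}q^\dagger(s,a^k,a^{-k})\Big)^+,\qquad\ell=\max_{k,s}\big(v^\dagger(s)-q^k(s,\pi^k(s))\big)^+.$$

Both are always at most $D$. We have $v^\dagger-\ell\le\hat v^k\le v^\dagger+u$, and therefore

$$q^\dagger-\gamma\ell\le Q_{\hat v^k}\le q^\dagger+\gamma u.\tag{7}$$

So $\mathcal B_E$ multiplies $u$ by at most $\gamma$. The operator $\mathcal B_I$ does not increase $u$ and multiplies $\ell$ by at most $\gamma$.

Suppose $u+\ell<\Delta$. For $a^k\ne\pi^k(s)$, uniqueness gives

$$q^k(s,a^k)\le v^\dagger(s)-\Delta+u<v^\dagger(s)-\ell\le q^k(s,\pi^k(s)).$$

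The greedy policy is then $\pi$, so by (7) $\mathcal B_E$ also multiplies $\ell$ by at most $\gamma$. The condition $u+\ell<\Delta$ consequently persists under both operators. While it holds, $\|\mathcal B_Eq^k-q^{k,\star}\|\le\gamma\max\{u,\ell\}$.

After $L$ applications of $\mathcal B_E$, we have $u\le\Delta/3$ permanently. A subsequent run of $L$ applications of $\mathcal B_I$ gives $\ell\le\Delta/3$. After $L_\delta$ further applications of $\mathcal B_E$, we have $\max\{u,\ell\}\le\delta$ permanently. The expected lengths of these three stages are $L/p$, $((1-p)^{-L}-1)/p$ and $L_\delta/p$. ∎

### A.3 Proof of Lemma 1

We show by induction over the updates that, in round $n$,

$$\|v^k-v\|\le\sigma_n,\qquad|q^k(s,\pi^k(s))-w(s)|\le\sigma_{n+1}\quad\text{for }s\in M.\tag{8}$$

This holds at the beginning of round $n_0$, when $M$ is empty. Given (8), Assumption 1 yields

$$|y^k-y|\le\gamma\sigma_n+\lambda_{n+1}-\gamma\lambda_n=\sigma_{n+1}\le\sigma_n.$$

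By (F1), a pair that is not accepted changes nothing in (8). An accepted pair replaces $q^k(s,\pi^k(s))$ and $w(s)$ by $y^k$ and $y$, which gives the second inequality at $s$. It preserves the first because

$$\big|\max\{v^k(s),y^k\}-\max\{v(s),y\}\big|\le\max\{|v^k(s)-v(s)|,\,|y^k-y|\}.$$

At a refresh $M=\mathcal S$, so the second inequality gives $\|v^k-v\|\le\sigma_{n+1}$ for the new targets. Since $M$ is then emptied, (8) holds in round $n+1$. ∎

### A.4 Proof of Lemma 2

Lemma 1 applies with $\sigma_n=D\gamma^n+\lambda_n$. Put $d_n=2D\gamma^n$, so that $\underline v=v-Hd_n$. We first show that, throughout round $n$,

$$v(s)-d_n\le Q_v(s,\pi(s))\qquad\text{for all }s,\tag{9}$$

$$v(s)-d_n\le w(s)\le Q_v(s,\pi(s))\qquad\text{for }s\in M.\tag{10}$$

Initially $v(s)=Q_v(s,\pi(s))$ and $M=\emptyset$, so both hold. Pairs that are not accepted change none of these quantities.

Suppose $(s,\bar a)$ is accepted. If $\bar a=\pi(s)$, then $y\ge v(s)-d_n$ by (9). Otherwise some agent with $a^k\ne\pi^k(s)$ voted yes, and

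$$y\ge y^k-\sigma_n>v^k(s)+\tau^k_n-\sigma_n\ge v(s)+3\lambda_n-2\sigma_n\ge v(s)-d_n.$$

In both cases $y\ge\max\{v(s),y\}-d_n$. This is the left inequality of (10) after the update. The update can only raise $v$, and $\bar a$ is the new $\pi(s)$, so the right inequality also holds. Together they imply (9) at $s$. At the other states only $Q_v$ changes, and it does not decrease.

At a refresh, (10) holds at every state. Hence $w\ge v-d_n$ and

$$Q_w(s,\pi(s))\ge Q_v(s,\pi(s))-\gamma d_n\ge w(s)-d_{n+1}.$$

This is (9) for round $n+1$, and (10) is then vacuous. The induction is complete.

(i) Within a round, $v$ does not decrease. At a refresh,

$$w-Hd_{n+1}\ge v-(1+\gamma H)d_n=v-Hd_n.$$

(ii) By (9),

$$Q_{\underline v}(s,\pi(s))=Q_v(s,\pi(s))-\gamma Hd_n\ge v(s)-Hd_n=\underline v(s).$$

The evaluation operator of $\pi$ is monotone and its iterates converge to $v^\pi$, so $\underline v\le v^\pi$. The inequalities $v,w\le v^\dagger$ hold initially. They are preserved because $v\le v^\dagger$ implies $y\le q^\dagger(s,\bar a)\le v^\dagger(s)$.

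(iii) If the pair is accepted, then $v(s)\ge y$ after step 3. Otherwise some agent voted no, so $y^k\le v^k(s)+\tau_n$, and lemma 1 gives $v(s)\ge y-2\sigma_n-\tau_n$. Since $y=Q_{\underline v_{\rm old}}(s,\bar a)+\gamma Hd_n$, in either case we have, after step 3,

$$\underline v(s)\ge Q_{\underline v_{\rm old}}(s,\bar a)-d_n-2\sigma_n-\tau_n.$$

Finally, $d_n+2\sigma_n+\tau_n=4D\gamma^n+2\lambda_n+\tau_n\le c_n$. By (i), a refresh in step 4 cannot lower $\underline v(s)$. ∎
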